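# One Block Suffices for In-Tool Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model that can query a database need not store the facts it reports. Houliston et al. (2025) made this precise: for a set $\mathcal A$ of attributes, a transformer with eight blocks and $O(|\mathcal A|^2)$ parameters answers factual questions through tool calls, however many facts there are. We give a short proof with one block and $O(|\mathcal A|)$ parameters. Once the attribute and three lengths are known, the next token is either a constant or a copy from a known position. Attention lays out the context, and the feedforward layer tests all cases in parallel. The proof treats the tool call and the final answer together, and it accounts for softmax, rotary embeddings, normalization and gating.

## 1 Introduction

A language model can obtain a fact from its weights or from an external source. The first option consumes parameters for every fact. The second requires only that the model write a valid request and put the reply into a sentence. How large must a model be to do this without error?

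Houliston et al. (2025) answer with a bound independent of the number of names and values (their Theorem 4.2). Their transformer parses the question, raises flags, computes distances and copies tokens. The proof follows ten intermediate facts through eight blocks and invokes universal approximation. It details the tool call and leaves the final answer to similar arguments.

We show that this sequence of computations can be dropped. There may be exponentially many dialogues, but they have only polynomially many layouts, and a single linear test recognizes each layout.

**Contributions.**

1. We reduce the recall task to one elementary lemma about strings (Lemma 4.3).
2. We deduce the upper bound with explicit weights for one Llama 3 block. The only outside fact we use is that $\pi$ is irrational.
3. The bounds improve as a by-product. For fixed vocabulary and context length, the embedding dimension falls from $O(|\mathcal A|)$ to $O(1)$, and the parameter count from $O(|\mathcal A|^2)$ to $O(|\mathcal A|)$.

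**Related work.** The task, the lower bound and the original upper bound are due to Houliston et al. (2025). We know of no other proof of their upper bound.

The network components we use are known. One head per relative position appears in Cordonnier et al. (2020). The closest construction is that of Svete and Cotterell (2024), who follow such heads with conjunctions to simulate $n$-gram models. They spend one coordinate on each possible history, which would be exponential here. Fixed-offset rotary heads come from Barbero et al. (2025); see also Jerad et al. (2026, Section 4.2). Viewing feedforward units as pattern detectors follows Geva et al. (2021), and Nandakumar et al. (2026) also separate syntax from facts through templates with wildcards.

For plain copying, Jelassi et al. (2024) and Guo et al. (2026) give two-layer constructions. Guo et al. also note that, at a fixed context length, copying is computed by a multiplexer indexed by the position of the delimiter. Lemma 4.3 is a statement of the same kind for a complete tool dialogue.

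## 2 Setting

Fix names $\mathcal N$, attributes $\mathcal A$ and value sets $\mathcal V_a$. A dataset $D$ assigns a value $V_D(n,a)\in\mathcal V_a$ to each pair $(n,a)$. Strings are sequences of tokens from a vocabulary $\Sigma$. Adding an unused token if necessary, we take $|\Sigma|$ to be even.

**Sentence format.** The question, the tool call and the answer are
$$Q=\phi_1(a)\circ n\circ\phi_3(a),\qquad T=\chi_1(a)\circ\chi_2(n),\qquad A=\psi_1(n)\circ\psi_2(a)\circ\psi_3(v).$$
The templates with argument $a$ are arbitrary strings. The templates $\chi_2,\psi_1,\psi_3$ place their argument between fixed, possibly empty, strings, and $\psi_3$ ends with the end-of-sequence token. For example:

- $Q$: Where does *Ada Byron* live?
- $T$: `<DB>` FIND address FOR *Ada Byron* `</DB>`
- $A$: *Ada Byron* lives in *London* `<eod>`

The complete *dialogue* is
$$S(a,n,v)=\langle\text{user}\rangle\circ Q\circ T\circ v\circ\langle\text{assistant}\rangle\circ A .$$
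The model writes $T$ and $A$, and the rest is supplied to it. The two role tokens come from the chat format of Houliston et al.; Appendix A discusses them. They are reserved: $\langle\text{user}\rangle$ occurs only at the start, and no value contains $\langle\text{assistant}\rangle$. Any role tokens on either side of the tool call are counted as part of $T$.

We assume the following.

1. Templates, names and values are tokenized separately.
2. If $a\ne a'$, then $\phi_1(a)$ is not a prefix of $\phi_1(a')$.
3. The last token of $Q$ contains a question mark, and no earlier token does.
4. Every dialogue has at most $L$ tokens.

These are the conditions of the original proof, except that Assumption 2 weakens its condition on substrings.

**Architecture.** We use a one-block Llama 3 transformer (Grattafiori et al., 2024). On tokens $c_1,\dots,c_t$ with embeddings $x_1,\dots,x_t\in\mathbb R^d$, it computes
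$$h=x_t+\sum_r W^O_r\sum_{j\le t}\alpha_{r,j}\,W^V_r\bar x_j,\qquad \alpha_{r,\cdot}=\operatorname{softmax}_{j\le t}\frac{\langle\Theta^tW^Q_r\bar x_t,\ \Theta^jW^K_r\bar x_j\rangle}{\sqrt{d_{\rm head}}},$$
$$z=h+W_{\rm down}\big(\operatorname{SiLU}(W_{\rm gate}\bar h)\odot W_{\rm up}\bar h\big).$$
It then emits the token with the largest entry of $U\bar z$. Here $\bar x=x/\sqrt{\varepsilon+\|x\|^2/d}$ is RMS normalization with unit gains, and $\operatorname{SiLU}(u)=u/(1+e^{-u})$. The rotary matrix $\Theta$ turns its first coordinate plane by one radian. We use no other plane.

## 3 In-Weight Lower Bound

For comparison, we recall the lower bound of Houliston et al. with their counting argument. It is not needed in Section 4.

**Theorem 3.1 (Parameter lower bound).** *Consider a model with $P$ parameters of $b$ bits and no tools. If every dataset is recalled perfectly by some choice of the parameters, then*
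$$P\ge\frac{|\mathcal N|}{b}\sum_{a\in\mathcal A}\log_2|\mathcal V_a|.$$

*Proof.* Different datasets need different parameters, so $2^{bP}\ge\prod_a|\mathcal V_a|^{|\mathcal N|}$. ∎

## 4 In-Tool Upper Bound

**Definition 4.1 (Query-based learnability).** A model *solves the recall task* for a family $\mathcal D$ of datasets if the following holds for all $D\in\mathcal D$, $n\in\mathcal N$ and $a\in\mathcal A$. Given the question $Q$, it writes $T$. Given then the reply $v=V_D(n,a)$, it writes $A$.

**Theorem 4.2 (Parameter upper bound).** *Under the assumptions of Section 2, there is a one-block transformer that solves the recall task for every family $\mathcal D$. It has embedding dimension $(L+1)|\Sigma|$ and $O(|\mathcal A|L^4|\Sigma|^2)$ parameters, with an absolute implied constant.*

Houliston et al. treat $L$ and $|\Sigma|$ as constants, so this implies their bounds of eight blocks, dimension $O(|\mathcal A|)$ and $O(|\mathcal A|^2)$ parameters.

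We first sort the predictions that the model must make. A *step* is a tuple $(a,n,v,t)$ such that token $t+1$ of $S(a,n,v)$ lies in $T$ or $A$. That token is the *target*, and the preceding tokens $c_1,\dots,c_t$ are the *context*. The *type* of the step is
$$\tau=(t,a,|n|,\ell),\qquad \ell=\begin{cases}\bot&\text{if the target lies in }T,\\ |v|&\text{if the target lies in }A.\end{cases}$$
At most $|\mathcal A|L^3$ types occur.

A *window* of the step is its context read backwards and padded arbitrarily: any $w=(w_0,\dots,w_{L-1})\in\Sigma^L$ with $w_r=c_{t-r}$ for $r<t$. For a type $\tau$ with first entry $t$, and for $r<t$, let $B_{\tau,r}$ be the set of tokens that occur as $c_{t-r}$ in contexts of type $\tau$. The number of mismatches between $w$ and $\tau$ is
$$m_\tau(w)=\sum_{r=0}^{t-1}\mathbf 1[w_r\notin B_{\tau,r}].$$

**Lemma 4.3 (One rule per type).** *Let $\tau$ be a type.*

*(i) There is a map $F_\tau$, either constant or of the form $w\mapsto w_r$, that sends every window of a step of type $\tau$ to the target of that step.*

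*(ii) If $w$ is a window of a step of type $\tau'$, then $m_\tau(w)=0$ if and only if $\tau'=\tau$.*

*Proof.* (i) The type fixes where each template and each copy of $n$ or $v$ lies, up to position $t+1$. So the target is a fixed template token, or the $i$-th token of $n$ or of $v$ for a fixed $i$. In the latter case it already occurs at a fixed position $j\le t$, in the question or in the reply, and we take $F_\tau(w)=w_{t-j}$.

(ii) If $\tau'=\tau$, then $m_\tau(w)=0$ by definition. Conversely, suppose $m_\tau(w)=0$. Write $\tau=(t,a,k,\ell)$ and $\tau'=(t',a',k',\ell')$, and let $c'$ be the context of the step.

If $t'<t$, then $w_{t'-1}=\langle\text{user}\rangle\notin B_{\tau,t'-1}$. If $t'>t$, then $w_{t-1}\notin\{\langle\text{user}\rangle\}=B_{\tau,t-1}$. Hence $t'=t$, and *at each position, $c'$ agrees with some context of type $\tau$*. We use this three times.

- All contexts of type $\tau$ begin with $\langle\text{user}\rangle\circ\phi_1(a)$, so $c'$ does too. Assumption 2 gives $a'=a$.
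- They all have their first question mark at position $1+|\phi_1(a)|+k+|\phi_3(a)|$, so $c'$ does too. Assumption 3 gives $k'=k$.
- The tool call therefore ends at the same position $p$ for both types. If $t<p$, then $\ell=\ell'=\bot$. Otherwise, all contexts of type $\tau$ have their first $\langle\text{assistant}\rangle$ after $p$ at position $p+\ell+1$, so $c'$ does too. This gives $\ell'=\ell$. ∎

*Proof of Theorem 4.2.* Split $\mathbb R^d$ into registers $0,\dots,L$, each a copy of $\mathbb R^\Sigma$. The embedding $x_j$ is the one-hot vector $e_{c_j}$ in register $0$, and $U$ reads register $L$. Let $s$ be the linear form that sums register $0$. Nothing else is written there, so $s(x_j)=s(h)=1$. The remaining weights depend on a scale $\beta$. Fix a step and let $\beta\to\infty$.

▶ **Fact: $h$ tends to $h_\infty=(e_{w_0},\dots,e_{w_{L-1}},0)$ for some window $w$ of the step.**

Use $L+1$ heads of dimension $|\Sigma|$. Heads $0$ and $L$ output zero. For $0<r<L$, head $r$ has values $e_{c_j}$ and writes into register $r$. Its key is $(1,0)$ and its query is $\beta\sqrt{|\Sigma|}\,(\cos r,-\sin r)$, both in the first rotary plane. All three are linear in the normalized embedding, since $s(x_j)=1$ and normalization scales all embeddings by the same factor. After rotation, position $j$ has score
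$$\beta\cos(t-r-j).$$
Since $\pi$ is irrational, cosine is injective on the nonnegative integers. If $r<t$, the unique maximizer is therefore $j=t-r$. If $r\ge t$, the integers $j+r-t$ are positive and distinct, so the maximizer is again unique, and its token serves as padding. In both cases the softmax concentrates on the maximizer.

▶ **Fact: in the limit, register $L$ of $z$ is a positive multiple of the one-hot vector of the target.**

For each type $\tau$ and token $y$, there is a linear form $g_{\tau,y}$, independent of the step, with
$$g_{\tau,y}(h_\infty)=\mathbf 1[F_\tau(w)=y]-m_\tau(w).$$
Indeed, $m_\tau(w)$ is a sum of coordinates of $h_\infty$, and the first term is one coordinate, or $s(h_\infty)$, or $0$. By Lemma 4.3, this value is $1$ when $\tau$ is the type of the step and $y$ is its target, and is at most $0$ otherwise. Thus
$$\sum_\tau\operatorname{ReLU}\big(g_{\tau,y}(h_\infty)\big)=\mathbf 1[y\text{ is the target}].\tag{1}$$

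Give the feedforward layer one unit for each pair $(\tau,y)$. Its row in $W_{\rm gate}$ is $\beta g_{\tau,y}$, its row in $W_{\rm up}$ is $s$, and its column in $W_{\rm down}$ is $e_y/\beta$ in register $L$. Write $\bar h=\rho h$, so that $\rho\to\rho_\infty>0$. Since $|\operatorname{SiLU}(u)-\operatorname{ReLU}(u)|=|u|/(1+e^{|u|})\le1$, equation (1) shows that coordinate $y$ of register $L$ satisfies
$$\sum_\tau\frac{\rho}{\beta}\operatorname{SiLU}\big(\beta\rho\,g_{\tau,y}(h)\big)\ \longrightarrow\ \rho_\infty^2\,\mathbf 1[y\text{ is the target}].$$

▶ **Fact: for some finite $\beta$, the model solves the recall task.**

The last normalization multiplies all logits by one positive number. So the target has the strictly largest logit for all large $\beta$. There are finitely many steps, so one $\beta$ serves them all. By induction on the position, the model writes $T$ after the question and $A$ after the reply, for every $(a,n,v)$.

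Finally, $d=(L+1)|\Sigma|$ and there are at most $|\mathcal A|L^3|\Sigma|$ feedforward units. The number of parameters is $O(d^2+d\,|\mathcal A|L^3|\Sigma|)=O(|\mathcal A|L^4|\Sigma|^2)$. ∎

The polynomial dependence on $L$ matters. The number of names can be exponential in $L$, and the bound of Theorem 3.1 is then exponential too. A table of all contexts would hide that cost in a constant. Our model has one rule for all names and values of given lengths, and its weights do not depend on the dataset.

The construction also fits two common architectural constraints. All heads can share their keys and values, as in grouped-query attention. If the feedforward width must equal $4d$, pad with empty registers, heads and units. This changes only the normalization factors and gives the original bounds $O(|\mathcal A|)$ and $O(|\mathcal A|^2)$, still with one block.

## 5 Discussion

The upper bound comes down to identity (1). The attribute and three lengths select a rule that prints or copies one token, and the right rule is the only one with no mismatch. No intermediate result is passed between blocks, and the answer needs no argument beyond the one for the tool call.

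**Limitations.** Like the original theorem, ours is an existence result for bounded contexts in exact arithmetic. We do not estimate $\beta$ or optimize the powers of $L$ and $|\Sigma|$. We also do not claim that training finds these weights.

## Appendix A: Theoretical Details

The proof above is complete. This appendix compares its conventions with those of Houliston et al.

**The end of the reply must be visible.** Their theoretical sections write the dialogue without role tokens, while their chat format includes them. Some boundary after $v$ is necessary. Take $\psi_1(n)=n=n_1n_2$ with $n_1\ne n_2$, and suppose that both $v$ and $v\circ n_1$ are possible values. Without a boundary, the context $Q\circ T\circ v\circ n_1$ must be followed by $n_2$ for one dataset and by $n_1$ for another. No model can do both.

**Added positional encodings, without a start token.** Their theorem is stated for Llama 3-like models, but their proof describes the block of Vaswani et al. (2017). That block adds positional vectors to the embeddings, uses ReLU units, and normalizes after each residual sum. Our construction applies to it with three changes, and $\langle\text{user}\rangle$ is then unnecessary.

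1. *Scores.* Add a register in which the positional vector places $(\cos j,\sin j,0,\dots,0)$. The key $(\cos j,\sin j)$ and the query $\beta\sqrt{d_{\rm head}}\,(\cos(t-r),\sin(t-r))$ are linear in this register and give the same scores as before.

2. *Length.* Add one coordinate to every register. The positional vector places $\mathbf 1[j=1]$ in the new coordinate of register $0$, and the heads copy this bit along with the token. Let $b_r$ be its limiting value in register $r$. For a type with first entry $t$, add $(1-b_{t-1})+\sum_{r<t-1}b_r$ to $m_\tau$. This nonnegative integer vanishes exactly when the context has length $t$, which is all that Lemma 4.3 needed from $\langle\text{user}\rangle$.

3. *Normalization.* Layer normalization with unit gains and zero bias sends $h$ to $\rho(h-\mu\mathbf 1)$ with $\rho>0$. Subtracting a coordinate at which $h$ is always zero recovers $\rho h$ linearly. Unit $(\tau,y)$ can therefore add $\operatorname{ReLU}(\rho\,g_{\tau,y}(h))\,e_y$ to register $L$. By (1), that register tends to $\rho_\infty e_{\rm target}$ plus a multiple of the all-ones vector. The last normalization preserves the order of the coordinates, so the model emits the target for all large $\beta$.
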